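# Strategies with Small Support for Cardinality Robustness in the Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cardinality robustness game, Alice announces a probability distribution over the solutions of a knapsack instance, and Bob names an integer $k$. Alice receives the expected profit of her best $k$ items, divided by the optimal profit of a solution with at most $k$ items. Kobayashi and Takazawa (2017) showed that randomization helps Alice greatly, using distributions whose support grows with the instance. We ask how many different solutions she needs.

We prove that the fraction of the optimal randomized robustness that $s$ solutions can guarantee on every instance is $1-\frac{1}{2s}+\mathrm{O}(s^{-7/6})$. The bound does not depend on the number of items, and a strategy attaining it can be computed in polynomial time. One solution guarantees no positive fraction, while a fair coin between two solutions guarantees one half. The picture changes with a second knapsack constraint: no fixed number of solutions then guarantees more than $2/3$ of the optimum. With $d\ge2$ constraints, $\Theta(\log d)$ solutions are necessary and sufficient to guarantee a fixed small constant fraction, such as $1/5$.

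*Keywords:* Robust independence system, Knapsack problem, Sparse mixed strategy, Uncrossing

## 1. Introduction

### 1.1. Cardinality robustness

An instance of the knapsack problem has a set $E$ of $n$ items, profits $p\in\mathbf R_+^E$, weights $w\in\mathbf R_+^E$, and a capacity $C$. A set $X\subseteq E$ is *feasible*, or a *solution*, if $w(X)\le C$. Throughout, every single item is feasible and some profit is positive. Let $f_X(k)$ be the largest profit of a subset of $X$ with at most $k$ items, and let $\mathrm{opt}(k)$ be the maximum of $f_X(k)$ over all solutions $X$. Following Hassin and Rubinstein [6], we call a solution $X$ *$\alpha$-robust* if $f_X(k)\ge\alpha\cdot\mathrm{opt}(k)$ for all $k\ge1$. The same definition applies to any independence system.

Hassin and Rubinstein proved that every weighted graph has a $(1/\sqrt2)$-robust matching. Kakimura and Makino [7] generalized this bound to $1/\sqrt\mu$, where the *exchangeability* $\mu$ bounds the number of items that must leave a solution to make room for a new one. For knapsack instances, Kakimura, Makino, and Seimi [8] gave a fully polynomial-time approximation scheme (FPTAS) for finding the most robust solution.

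### 1.2. Randomized strategies and their support

A *strategy* is a probability distribution $\lambda$ on the solutions. We write
$$F_\lambda(k)=\mathbf E_{X\sim\lambda}[f_X(k)],$$
and call $\min_k F_\lambda(k)/\mathrm{opt}(k)$ the *robustness* of $\lambda$. This model is due to Matuschke, Skutella, and Soto [14], who obtained robustness $1/\ln4$ for matchings.

Kobayashi and Takazawa [10] studied it for the knapsack problem. They gave strategies with robustness $\Omega(1/\log\mu)$ and $\Omega(1/\log\rho)$, where $\rho$ is the largest size of a solution divided by the largest $a$ such that all sets of $a$ items are feasible. They also showed that both bounds are optimal up to a doubly logarithmic factor. Kawase and Sumita [9] later gave an FPTAS for the most robust strategy of a given instance.

The number of solutions that these strategies mix grows with the instance. It is logarithmic in $\mu$ or $\rho$ in [10], and is bounded by $n$ in [9]. The general sampling method of Althöfer [1] and Lipton and Young [13] reduces the support to $\mathrm O(\varepsilon^{-2}\log n)$ solutions. Its error $\varepsilon$ is additive, however, and the optimal robustness may itself tend to zero.

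Two other lines of work are related. For matchings, a distribution on constantly many solutions can be merged into one solution with little loss, provided that Bob must name a large $k$ [14]. Portfolios for top-$k$ norms [5] are also small families of solutions, but there the best member is selected after the norm is revealed. We know of no earlier bound on the support of a near-optimal knapsack strategy that is independent of the instance.

### 1.3. Our results

For a given instance, let $\alpha^*$ be the maximum robustness of a strategy, and let $\alpha_s$ be the maximum robustness of a strategy supported on at most $s$ solutions. We study
$$\gamma_s:=\inf \alpha_s/\alpha^*,$$
where the infimum ranges over all knapsack instances. It is easy to see that $\gamma_1=0$. We show that $\gamma_2\ge1/2$, and our main result is
$$1-\frac1{2s}-\mathrm O(s^{-7/6})\ \le\ \gamma_s\ \le\ 1-\frac1{2s+3}. \tag{1}$$
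Thus $(1+\mathrm o(1))/(2\varepsilon)$ solutions suffice to come within a factor $1-\varepsilon$ of the optimum on every instance, and some instances require this many.

Our lower bounds hold in a stronger form. We say that $\lambda'$ *$\gamma$-simulates* $\lambda$ if $F_{\lambda'}(k)\ge\gamma F_\lambda(k)$ for all $k$. We simulate an arbitrary strategy, so every robustness guarantee for the knapsack problem transfers to small support. In particular, the two asymptotic guarantees of [10] need only one fair coin flip.

The main step is a structure theorem (Theorem 5). At a small loss, any strategy can be replaced by one whose solutions form a chain: each solution is at least as good as every later one, rank by rank, once a bounded number of top items of the later one are ignored.

This behavior depends on having a single constraint. With two knapsack constraints, the analogue of $\gamma_s$ is at most $2/3$ for every $s$. With $d\ge2$ constraints, $\log_2d+\mathrm O(1)$ solutions guarantee a fraction $1/5$ of the optimum, and any fixed positive fraction requires $\Omega(\log d)$ solutions.

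### 1.4. Organization of the paper

The upper bound in (1) is proved in § 2. In § 3 we construct the strategies with small support. Instances with several constraints are treated in § 4, and § 5 lists some open questions.

## 2. Upper Bounds for Small Support

To see that $\gamma_1=0$, take capacity $1$, one item of weight $1$ and profit $1$, and $M^2$ items of weight $M^{-2}$ and profit $M^{-1}$. Then $\alpha_1=1/M$ and $\alpha^*\ge1/2$.

For general $s$ we arrange items in layers of widely separated sizes, as in the hard instance of [10], so that Bob can test one layer at a time. We use the following observation. Suppose that $E$ is partitioned into sets $E_0,\dots,E_G$, and that a random solution $X$ satisfies
$$\mathbf E[f_{X\cap E_g}(r)]\ge\alpha f_{Y\cap E_g}(r)\quad\text{for all $g$, all $r$, and all solutions $Y$.} \tag{2}$$
Then its robustness is at least $\alpha$. Indeed, let $Y$ be an optimal solution with at most $k$ items, and sum (2) over $g$ with $r=|Y\cap E_g|$.

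**Theorem 1.** *For every $s\ge1$, it holds that $\gamma_s\le1-\frac1{2s+3}$.*

*Proof.* Let $m,D\ge3$ be integers. Call $S\subseteq\{0,\dots,m\}$ a *label* if $m\in S$ and $|S|\le s+1$. For a label $S$ and $0\le t\le m$, define
$$\psi_S(t)=\frac{\min\{t'\in S\mid t'\ge t\}}m,\qquad \sigma_S=\frac2{m+1}\sum_{t=0}^m\psi_S(t),\qquad \varphi_S(t)=\frac{\psi_S(t)}{\sigma_S}.$$
Since $t/m\le\psi_S(t)\le1$, we have $1\le\sigma_S\le2$. Hence $\varphi_S$ is nondecreasing, takes values in $[0,1]$, and has average $1/2$ on $\{0,\dots,m\}$.

The function $\psi_S$ is constant on at most $s+1$ intervals, whose sizes $\ell_i$ sum to $m+1$. The Cauchy–Schwarz inequality gives
$$\sigma_S=1+\frac{\sum_i\ell_i(\ell_i-1)}{m(m+1)}\ge1+\frac1{s+1}-\frac1m. \tag{3}$$

The instance has a set $E_0$ of $m+1$ *large items* and *layers* $E_1,\dots,E_G$, with exactly $D$ layers for each label. Put $\delta=1/G$ and $\omega_t=\delta^{2(m+1-t)}$, and set $\varphi_S(-1)=0$ and $\varphi_S(m+1)=1$. Let $M\ge D$ be an integer such that all the numbers $M\varphi_S(t)$ are integers. The items are listed in Table 1.

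Table 1: The instance for Theorem 1. The capacity is $1$, and $S$ is the label of layer $g$.

| items | $w$ | $p$ | number of items |
|---|---|---|---|
| large item $t$ $(0\le t\le m)$ | $1-\delta\omega_{t+1}$ | $1-t/m$ | $1$ |
| layer $g$, level $t$ $(0\le t\le m+1)$ | $\omega_t/M^{2g}$ | $M^{-g}$ | $(\varphi_S(t)-\varphi_S(t-1))M^{2g}$ |

A solution contains at most one large item, and $\mathrm{opt}(1)=1$. Layer $g$ is a feasible set of $M^{2g}$ items, so $\mathrm{opt}(M^{2g})\ge M^g$.

We first show that $\alpha^*\ge1/2$. Let $X_t$ consist of large item $t$ and all items of level at most $t$ in all layers. The latter items weigh at most $G\omega_t=\delta\omega_{t+1}$, so $X_t$ is feasible. Choose $t$ uniformly from $\{0,\dots,m\}$. The large item then has expected profit $1/2$. In a layer with label $S$, we have $f_{X_t\cap E_g}(r)\ge\varphi_S(t)f_{E_g}(r)$ for all $r$. Thus (2) holds with $\alpha=1/2$.

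Now let $X$ be drawn from a strategy with robustness $\alpha$ that uses at most $s$ solutions. Let $t(X)$ be the index of the large item in $X$, or $m$ if there is none, and put $\theta=\mathbf E[t(X)]/m$. The choice $k=1$ shows that
$$\alpha\le1-\theta+1/D. \tag{4}$$

Let $S$ be the label consisting of $m$ and all possible values of $t(X)$. Then $\mathbf E[\varphi_S(t(X))]=\theta/\sigma_S$. Let $b_g(X)$ be the weight of the items of level $m+1$ in $X\cap E_g$. Since $\sum_gb_g(X)\le1$, some layer $g$ with label $S$ has $\mathbf E[b_g(X)]\le1/D$.

If $X$ contains large item $t$, then at most $\delta M^{2g}$ items of $X\cap E_g$ have level greater than $t$. So, whether or not $X$ contains a large item,
$$|X\cap E_g|\le\bigl(\varphi_S(t(X))+\delta+b_g(X)\bigr)M^{2g}.$$
Consider $k=M^{2g}$. The large item and the earlier layers contribute at most $2M^{g-1}$ to $f_X(k)$, and the later layers contribute at most $M^{g-1}$. Therefore
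$$\alpha\le\frac\theta{\sigma_S}+\delta+\frac1D+\frac3M\le\frac\theta{\sigma_S}+\frac5D. \tag{5}$$

By (4) and (5), $(1+\sigma_S)\alpha\le1+11/D$. With (3), this gives
$$\frac{\alpha_s}{\alpha^*}\le\frac{2(1+11/D)}{2+\frac1{s+1}-\frac1m}.$$
The right-hand side tends to $(2s+2)/(2s+3)$ as $m,D\to\infty$. □

## 3. Randomized Strategies with Small Support

Number the items $1,\dots,n$ so that $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$. We identify sets with their characteristic vectors. For $x\in\mathbf R^E$, let $w(x)=\sum_ew_ex_e$ and $N_j(x)=x_1+\dots+x_j$. For $x\in[0,1]^E$, define
$$f_x(k)=\sum_{j=1}^n(p_j-p_{j+1})\min\{k,N_j(x)\}. \tag{6}$$
For sets, this agrees with the earlier definition. It is concave in $x$, and it is concave and nondecreasing in $k$.

### 3.1. A strategy with two solutions

We use a standard rounding along two laminar families; see, e.g., [2].

**Lemma 2.** *Let $y\in[0,1]^E$ be supported on items of weight at most $\omega$. There is a random set $Y$ with $\Pr[e\in Y]=y_e$ for all $e$ such that, in every outcome, $w(Y)\le w(y)+\omega$ and $\lfloor N_j(y)\rfloor\le N_j(Y)\le\lceil N_j(y)\rceil$ for all $j$.*

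*Proof.* Restrict attention to the support of $y$. Consider all $z$ with $0\le z\le1$ and $\lfloor y(A)\rfloor\le z(A)\le\lceil y(A)\rceil$, where $A$ ranges over the prefixes of the profit order and of a nonincreasing weight order. The incidence matrix of the union of two laminar families is totally unimodular [16, Chapter 41], so this polytope is integral. Write $y$ as a convex combination of its vertices, and draw $Y$ accordingly. The weight bound follows from summation by parts along the weight order. □

The next strategy is modeled on the classical $1/2$-approximation for the knapsack problem, which compares a rounded fractional solution with the best single item.

**Theorem 3.** *For every knapsack instance, every strategy $\lambda$ is $(1/2)$-simulated by a fair coin flip between two solutions.*

*Proof.* Let $y_e=\Pr_{X\sim\lambda}[e\in X]$. Then $w(y)\le C$, and $f_y(k)\ge F_\lambda(k)$ by concavity. The random set of Lemma 2 has expected weight $w(y)$, so one of its outcomes $Y$ is feasible.

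**Strategy 1.** Choose each of $Y$ and $\{1\}$ with probability $1/2$.

Since $N_j(Y)\ge N_j(y)-1$ for all $j$, (6) gives $f_Y(k)\ge f_y(k)-p_1$. Hence $\frac12f_Y(k)+\frac12p_1\ge\frac12F_\lambda(k)$. □

### 3.2. Arranging the solutions in a chain

For $x,y\in[0,1]^E$, write $x\succeq_ay$ if $N_j(x)\ge N_j(y)-a$ for all $j$. For sets and integer $a$, this says that the $i$th item of $x$ comes no later in the profit order than the $(i+a)$th item of $y$. We call $x$ and $y$ *$a$-comparable* if $x\succeq_ay$ or $y\succeq_ax$. The relation $\succeq_a$ is not transitive, but Landau's argument for kings in tournaments [12] provides a substitute.

**Lemma 4.** *A finite family of pairwise $a$-comparable vectors can be listed so that $x\succeq_{2a}y$ whenever $x$ precedes $y$.*

*Proof.* Form a tournament in which $x\to y$ implies $x\succeq_ay$, and list the vectors by nonincreasing out-degree. Suppose that $x$ precedes $y$ but $y\to x$. If every out-neighbor of $x$ were an out-neighbor of $y$, then $y$ would have the larger out-degree. Hence $x\to z\to y$ for some $z$. □

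**Theorem 5.** *Let $K\ge5$ be an integer. For every knapsack instance, every strategy $\lambda$ is $(1-4/K)$-simulated by a strategy whose solutions can be listed so that $Z\succeq_{14K^3}Z'$ whenever $Z$ precedes $Z'$.*

*Proof.* We may assume that all weights are positive. Indeed, adding a sufficiently small $\varepsilon$ to each weight and $n\varepsilon$ to $C$ does not change the feasible sets.

By Lemma 4, it suffices to make the solutions pairwise $7K^3$-comparable. A solution with fewer than $K^2$ items is $K^2$-comparable with every set, so we leave such solutions unchanged. The others are modified in three steps.

*Step 1: splitting.* Let $X$ be a solution with at least $K^2$ items. Divide its $K^2$ heaviest items into $K$ groups of size $K$, and delete a uniformly random group. Each item survives with probability at least $1-1/K$, so the new strategy $(1-1/K)$-simulates $\lambda$. Index the outcomes of these deletions by $u\in U$, and let $X_u$ and $\lambda_u>0$ be the resulting set and its probability.

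Fix $u$, and let $\omega^0$ be the least weight among the $K^2$ heaviest items of the original solution. The function
$$c(\omega)=C-w(\{e\in X_u\mid w_e>\omega\})$$
is nondecreasing and takes at most $n+1$ values. The deletion ensures that $c(\omega^0)\ge K\omega^0$. Iterating $\omega\mapsto c(\omega)/K$ from $\omega^0$ therefore reaches a fixed point $\omega_u\ge\omega^0$. The *heavy part* $H_u=\{e\in X_u\mid w_e>\omega_u\}$ satisfies
$$|H_u|\le K^2,\qquad w(H_u)+K\omega_u=C. \tag{7}$$

*Step 2: uncrossing.* We keep the heavy parts and choose the rest of each solution fractionally. Consider vectors $y_u\in[0,1]^E$ for $u\in U$, with $x_u:=H_u+y_u$, subject to
$$y_{u,e}=0\ \text{ if }w_e>\omega_u,\qquad w(y_u)\le K\omega_u\qquad(u\in U), \tag{8}$$
$$\sum_u\lambda_uf_{x_u}(k)\ge\sum_u\lambda_uf_{X_u}(k)\qquad(k=1,\dots,n). \tag{9}$$
This region is compact and contains the point given by $y_u=X_u\setminus H_u$. Fix a point in it that maximizes
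$$\sum_u\lambda_u\sum_{j=1}^n\Psi(N_j(x_u)),\qquad\text{where }\Psi(t)=2nt-t^2. \tag{10}$$
Note that $\Psi$ is strictly increasing and strictly concave on $[0,n]$.

**Lemma 6.** *If $\omega_v\le\omega_u\le K^2\omega_v$, then $y_u$ and $y_v$ are $3K^3$-comparable.*

*Proof of Lemma 6.* Let $A=\{e\mid w_e\le\omega_v\}$, and let $r$ equal $y_u-y_v$ on $A$ and $0$ elsewhere. Outside $A$, the vector $y_v$ vanishes and the entries of $y_u$ sum to at most $K\omega_u/\omega_v\le K^3$. Together with (7), this gives, for all $j$,
$$|N_j(y_u)-N_j(y_v)-N_j(r)|\le K^3,\qquad|N_j(x_u)-N_j(x_v)-N_j(r)|\le2K^3. \tag{11}$$

Write $(t)_+=\max\{t,0\}$, and define vectors $r^+$ and $r^-$ by
$$N_j(r^+)=(N_j(r)-2K^3)_+,\qquad N_j(r^-)=(-N_j(r)-2K^3)_+.$$
The map $t\mapsto(t-2K^3)_+$ is nondecreasing and $1$-Lipschitz. Hence $r^+_e$ lies between $0$ and $r_e$, and $r_e^-$ lies between $0$ and $-r_e$.

Suppose that the lemma fails. By (11), both $r^+$ and $r^-$ are nonzero. Below, $\varepsilon>0$ is sufficiently small.

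- If $w(r^+)\le0$, add $\varepsilon r^+$ to $y_v$. This moves some entries in $A$ toward those of $y_u$ and does not increase the weight, so (8) is preserved. No $N_j(x_v)$ decreases, and one of them increases. Thus (9) is preserved and (10) increases.

- If $w(r^-)\le0$, add $\varepsilon r^-$ to $y_u$. The effect is the same.

- Otherwise, let $z=w(r^-)\,r^+-w(r^+)\,r^-$, so that $w(z)=0$. Replace $y_u$ by $y_u-\varepsilon z/\lambda_u$ and $y_v$ by $y_v+\varepsilon z/\lambda_v$. Each nonzero $z_e$ has the sign of $r_e\neq0$, so the vectors stay in $[0,1]^E$ and (8) is preserved. If $N_j(z)\ne0$, then by (11) the difference $N_j(x_u)-N_j(x_v)$ is nonzero and has the sign of $N_j(z)$. So these two numbers move toward each other while their $\lambda$-weighted sum stays fixed. By concavity (9) is preserved, and by strict concavity (10) increases.

Each case contradicts the maximality of (10). (End of the proof of Lemma 6)

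*Step 3: joining distant scales and rounding.* Lemma 6 says nothing when $\omega_v$ is much smaller than $\omega_u$. In that case, however, $y_v$ is light enough to be absorbed into $y_u$.

Define $y\vee y'$ by $N_j(y\vee y')=\max\{N_j(y),N_j(y')\}$. Taking differences shows that
$$0\le(y\vee y')_e\le\max\{y_e,y'_e\}. \tag{12}$$
Say that $u$ is in *class* $i$ if $K^i\le\omega_u<K^{i+1}$. By Lemmas 4 and 6, each nonempty class $i$ has a member whose vector, denoted by $z_i$, satisfies $z_i\succeq_{6K^3}y_v$ for all $v$ in the class. Set $z_i=0$ for an empty class. For $u$ in class $i$, define
$$J_i=\bigvee_{i'\le i-2}z_{i'},\qquad \hat y_u=y_u\vee J_i.$$

We claim that the vectors $\hat y_u$ are pairwise $6K^3$-comparable. Let $u$ be in class $i$ and $v$ in class $i'\le i$. Joining two vectors with the same third vector preserves $\succeq_a$.

- If $i'=i$, the claim follows from Lemma 6.

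- If $i'=i-1$, then $\hat y_u=(y_u\vee z_{i-2})\vee J_{i-1}$ and $\hat y_v=y_v\vee J_{i-1}$. By Lemma 6, $y_v$ is $3K^3$-comparable with each of $y_u$ and $z_{i-2}$. Either one of these two dominates $y_v$ in the sense of $\succeq_{3K^3}$, or $y_v$ dominates both. In both cases $y_v$ is $3K^3$-comparable with $y_u\vee z_{i-2}$.

- If $i'\le i-2$, then $J_i\succeq_0z_{i'}\succeq_{6K^3}y_v$ and $J_i\succeq_0J_{i'}$. Hence $\hat y_u\succeq_{6K^3}\hat y_v$.

By (8) and (12), the vector $\hat y_u\in[0,1]^E$ is supported on items of weight at most $\omega_u$, and
$$w(\hat y_u)\le K\omega_u+\sum_{i'\le i-2}K^{i'+2}\le(K+2)\omega_u.$$
Let $\beta=(K-1)/(K+2)$. Apply Lemma 2 to $\beta\hat y_u$ to obtain a random set $Y_u$, and replace $X_u$ by the disjoint union $Z_u=H_u\cup Y_u$. Since $w(Y_u)\le(K-1)\omega_u+\omega_u$, every outcome is feasible by (7).

The number $N_j(Z_u)$ takes at most two consecutive integer values, and $\min\{k,\cdot\}$ is affine between them. Consequently,
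$$\mathbf E[f_{Z_u}(k)]=f_{H_u+\beta\hat y_u}(k)\ge\beta f_{x_u}(k).$$
By (9), the final strategy simulates $\lambda$ with factor $(1-1/K)\beta\ge1-4/K$.

Finally, $N_j(Z_u)-\beta N_j(\hat y_u)$ always lies in $[-1,K^2+1]$. Any two outcomes are thus $(6K^3+K^2+2)$-comparable, and hence $7K^3$-comparable. □

### 3.3. An asymptotically optimal strategy with $s$ solutions

We now select $s$ solutions from the chain. For large $k$, the order of the chain controls the loss. For small $k$, we preserve the expected profit at $\mathrm o(s)$ chosen cardinalities. The following lemma, a discrete form of the quadratic convergence of chord approximations [15], shows that so few cardinalities suffice.

**Lemma 7.** *Let $F$ be a nondecreasing concave function on the nonnegative integers with $F(0)=0$. Let $\ell$ and $q$ be positive integers, and put $L=2^\ell$. There is a set $Q\subseteq\{1,\dots,L\}$ with $L\in Q$ and $|Q|\le2q\ell+1$ such that every concave function $F'$ with $F'\ge F$ on $Q$ satisfies $F'(k)\ge(1-q^{-2})F(k)$ for $1\le k\le L$.*

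*Proof.* We may assume that $F(1)>0$, since otherwise $F=0$. Fix $i$ with $0\le i<\ell$. For $2^i\le k<2^{i+1}$, the slope $\sigma(k)=F(k+1)-F(k)$ lies in $[0,F(2^i)/2^i]$. Consider the pair
$$\left(\left\lfloor\frac{q(k-2^i)}{2^i}\right\rfloor,\ \left\lfloor\frac{q\,2^i\sigma(k)}{F(2^i)}\right\rfloor\right).$$
Both coordinates are monotone in $k$, so the range splits into at most $2q$ runs $k_1\le k<k_2$ on which the pair is constant. Let $Q$ consist of the endpoints $k_1,k_2$ of all runs, for all $i$.

Within a run, $k-k_1<2^i/q$ and the slopes differ by less than $F(2^i)/(q2^i)$. So $F(k)$ exceeds the chord of $F$ from $k_1$ to $k_2$ by at most $F(2^i)/q^2\le F(k)/q^2$. By concavity, $F'$ lies on or above this chord. □

The next lemma is in the spirit of linear grouping [3]. It moves probability mass along the chain by at most half the length of a group, which accounts for the constant $1/2$ in (1).

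**Lemma 8.** *Let $h:[0,1]\to\mathbf R_+^m$ be a step function, let $B$ and $b$ be positive integers, and put $\eta=1/(Bb)$. There is a measure $\nu$ on $[0,1]$ of total mass $1+\eta/2$, supported on at most $(B+m)(b+1)+1$ points, such that*
$$\int h\,d\nu\ge\int_0^1h(t)\,dt\qquad\text{and}\qquad\nu([0,t])\ge t\quad(0\le t\le1).$$

*Proof.* Divide $[0,1]$ into $B$ blocks of length $b\eta$. For a block $I=[t_0,t_1]$ and an offset $\xi\in[0,\eta)$, define a map $\pi_{I,\xi}:I\to I$ as follows. Round $t$ to the nearest point of $\xi+\eta\mathbf Z$, breaking ties upward. If the result is outside $I$, reflect it in the nearer endpoint of $I$. This map takes at most $b+1$ values and moves each point by at most $\eta/2$. Let $\nu_{I,\xi}$ be the image of the Lebesgue measure on $I$ under it.

For fixed $t$ and uniformly random $\xi$, the density of $\pi_{I,\xi}(t)$ at $x\in I$ is
$$\frac1\eta\Bigl(\mathbf 1\bigl[|x-t|\le\tfrac\eta2\bigr]+\mathbf 1\bigl[x+t-2t_0\le\tfrac\eta2\bigr]+\mathbf 1\bigl[2t_1-x-t\le\tfrac\eta2\bigr]\Bigr).$$
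This is symmetric in $x$ and $t$, so its integral over $t\in I$ is also $1$. The average of $\nu_{I,\xi}$ over $\xi$ is therefore the Lebesgue measure on $I$. In particular, $\int_Ih\,dt$ lies in the convex hull of the vectors $\int h\,d\nu_{I,\xi}$.

It follows that the system
$$\sum_\xi\theta_{I,\xi}=1\ \text{ for each }I,\qquad\sum_{I,\xi}\theta_{I,\xi}\int h\,d\nu_{I,\xi}=\int_0^1h\,dt,\qquad\theta\ge0$$
has a finitely supported solution. There are $B+m$ equations, so a basic solution has at most $B+m$ nonzero entries. For this solution, the measure $\sum\theta_{I,\xi}\nu_{I,\xi}$ gives mass at least $t-\eta/2$ to $[0,t]$, because no point moves by more than $\eta/2$. Adding mass $\eta/2$ at $0$ yields $\nu$. □

**Theorem 9.** *There is an absolute constant $c$ such that, for every $s\ge1$ and every knapsack instance, every strategy is $\bigl(1-\frac1{2s}-cs^{-7/6}\bigr)$-simulated by a strategy supported on at most $s$ solutions.*

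*Proof.* By choosing $c$ large, we may assume that $s$ is large. Apply Theorem 5 with $K=s^2$, and put $a=14K^3$. Lay the resulting solutions along $[0,1]$ in their order, giving each an interval whose length is its probability. This defines solutions $Z_t$ for $t\in[0,1]$ such that $Z_{t'}\succeq_aZ_t$ whenever $t'\le t$. Let $F(k)=\int_0^1f_{Z_t}(k)\,dt$.

Let $L$ be the least power of two with $L\ge aK$, and let $q=\lceil s^{3/5}\rceil$. Lemma 7 gives a set $Q$ of size $m=\mathrm O(s^{3/5}\log s)$. Apply Lemma 8 with
$$h(t)=(f_{Z_t}(k))_{k\in Q},\qquad b=\bigl\lfloor\sqrt{s/m}\bigr\rfloor,\qquad B=\Bigl\lfloor\frac{s-1}{b+1}\Bigr\rfloor-m.$$
For large $s$, both $b$ and $B$ are positive, and $\nu$ is supported on at most $s$ points. Moreover, $Bb=s-\mathrm O(\sqrt{sm})$, and so
$$\frac\eta2=\frac1{2s}+\mathrm O\bigl(s^{-6/5}\sqrt{\log s}\bigr). \tag{13}$$

**Strategy 2.** Draw $t$ from $\nu/(1+\eta/2)$, and choose $Z_t$.

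We compare the concave function $F'(k)=\int f_{Z_t}(k)\,d\nu(t)$ with $F$. By Lemma 8, $F'\ge F$ on $Q$.

- For $k\le L$, Lemma 7 gives $F'(k)\ge(1-q^{-2})F(k)$.

- For $k>L$, define
$$\tau(t)=f_{Z_t}(k)-f_{Z_t}(L)=\sum_j(p_j-p_{j+1})\bigl(\min\{k,N_j(Z_t)\}-L\bigr)_+.$$
If $t'\le t$, then $Z_{t'}\succeq_aZ_t$ implies that
$$\tau(t')\ge\tau(t)-a\sum_{j:\,N_j(Z_t)>L}(p_j-p_{j+1})\ge\tau(t)-\frac aLf_{Z_t}(L).$$
The function $\tau_*(t)=\min_{t'\le t}\tau(t')$ is nonnegative and nonincreasing. Each of its upper level sets is an initial interval of $[0,1]$, whose $\nu$-measure is at least its length. Hence
$$\int\tau\,d\nu\ge\int\tau_*\,d\nu\ge\int_0^1\tau_*\,dt\ge F(k)-F(L)-\frac aLF(L).$$
Adding $F'(L)\ge F(L)$ gives $F'(k)\ge(1-1/K)F(k)$.

Thus Strategy 2 simulates the original strategy with factor at least
$$\frac{(1-4/K)(1-1/K)(1-q^{-2})}{1+\eta/2}.$$
By (13), this is at least $1-\frac1{2s}-\mathrm O(s^{-7/6})$. □

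Theorems 1 and 9 together prove (1). The construction is also efficient.

**Corollary 10.** *Given $s$ and a knapsack instance with rational data, a strategy on at most $s$ solutions with robustness at least $\bigl(1-\frac1{2s}-\mathrm O(s^{-7/6})\bigr)\alpha^*$ can be computed in time polynomial in $s$ and the input size.*

*Proof.* The FPTAS of Kawase and Sumita [9, Theorem 4.14 of the arXiv version] outputs a strategy with robustness at least $(1-\varepsilon)\alpha^*$, in time polynomial in the input size and $1/\varepsilon$. Run it with $\varepsilon=s^{-2}$, and apply the construction above. Three steps need comment.

- With auxiliary variables for the minima in (6), maximizing (10) is a convex quadratic program of polynomial size. It can be solved exactly in polynomial time [11].

- The convex combination in Lemma 2 is found by the algorithmic form of Carathéodory's theorem [4].

- In Lemma 8, the vector $\int h\,d\nu_{I,\xi}$ is a piecewise affine function of $\xi$ with polynomially many pieces. Its average is a convex combination of its values at the midpoints of the pieces. Only these offsets are needed, so the linear system has polynomial size. □

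## 4. Extension to Several Knapsack Constraints

In this section, the weights and the capacity are vectors in $\mathbf R_+^d$, and a solution must respect the capacity in every coordinate. The proof of Theorem 5 sorted the solutions by the capacity left over by their heavy items. For $d=2$, these residual capacities may be pairwise incomparable, and $\alpha_s/\alpha^*$ no longer tends to $1$ uniformly over the instances.

**Theorem 11.** *For every $s\ge1$ and $\varepsilon>0$, there is an instance with two knapsack constraints such that $\alpha_s\le(2/3+\varepsilon)\alpha^*$.*

*Proof.* Let $m>s$ and $D\ge3$ be integers. A *label* is now a set $S\subseteq\{1,\dots,m\}$ of size $s$. There are $D$ layers for each label, numbered $1,\dots,G$ in total. Put $\delta=1/(Gm)$, $M=Dm$, and $\omega_i=(\delta^{2i},\delta^{2(m+1-i)})$. The items are listed in Table 2.

Table 2: The instance for Theorem 11. The capacity is $(1,1)$, and $S$ is the label of layer $g$.

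| items | $w$ | $p$ | number of items |
|---|---|---|---|
| large item $i$ $(1\le i\le m)$ | $(1,1)-\omega_i/\delta$ | $1$ | $1$ |
| layer $g$, type $i$ $(i\notin S)$ | $\omega_i/M^{2g}$ | $M^{-g}$ | $M^{2g}$ |
| layer $g$, premium | $(1,1)/M^{2g}$ | $2M^{-g}$ | $M^{2g}$ |

A solution contains at most one large item. We have $\mathrm{opt}(1)=1$ and $\mathrm{opt}(M^{2g})\ge2M^g$.

Consider the following strategy. With probability $1/2$, choose all items of all types $1,\dots,m$. For each $i$, with probability $1/(2m)$, choose large item $i$ and all items of type $i$. These sets are feasible because $Gm\delta^2\le1$ and $G\le1/\delta$. The large items give expected profit $1/2$.

Let $E_g$ be layer $g$, and let $r=xM^{2g}\le|E_g|$, so that $x\le m-s+1\le m$. Then $f_{E_g}(r)=(x+\min\{x,1\})M^g$, whereas
$$\mathbf E[f_{X\cap E_g}(r)]=\Bigl(\frac12\min\{x,m-s\}+\frac{m-s}{2m}\min\{x,1\}\Bigr)M^g\ge\frac{m-s}{2m}f_{E_g}(r).$$
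By (2), $\alpha^*\ge(m-s)/(2m)$.

Now take a strategy with robustness $\alpha$ on at most $s$ solutions, and let $\theta$ be the probability that it picks a large item. The choice $k=1$ gives $\alpha\le\theta+2/M$.

Let $S$ be a label containing the indices of all large items that the strategy uses. As in Theorem 1, there is a layer $g$ with label $S$ from which the strategy picks at most $M^{2g}/D$ premium items in expectation. For $j\ne i$, we have $\omega_j\ge\omega_i/\delta^2$ in one of the two coordinates. So a solution containing a large item $i\in S$ has at most $\delta M^{2g}$ items of each type present in layer $g$.

At $k=M^{2g}$, layer $g$ therefore contributes at most $(1-\theta+m\delta+2/D)M^g$ in expectation. All other items contribute at most $(2m+4)M^{g-1}$. Hence $\alpha\le(1-\theta)/2+\mathrm O(1/D)$.

The two bounds on $\alpha$ give $\alpha_s\le1/3+\mathrm O(1/D)$. Taking $m$ and $D$ large completes the proof. □

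A constant fraction of the optimum can still be guaranteed with a support that depends only on $d$.

**Theorem 12.** *For every instance with $d$ knapsack constraints, every strategy is $(1/5)$-simulated by a strategy on at most $\lceil\log_2(4d+2)\rceil+3$ solutions. Conversely, fix $\gamma>0$. If $\alpha_s\ge\gamma\alpha^*$ holds for all instances with $d$ constraints, then $s=\Omega(\log d)$.*

*Proof.* Let $\lambda$ be a strategy, and let $y_e=\Pr_{X\sim\lambda}[e\in X]$. Consider the polytope of all $z\in[0,1]^E$ that satisfy the $d$ knapsack constraints and $N_j(z)\ge\lfloor N_j(y)\rfloor$ for all $j$. It contains $y$. Let $z$ be a vertex, and let $r$ be its number of fractional entries.

There must be $r$ tight knapsack or prefix constraints that are linearly independent on the fractional entries. Tight prefixes have integral sums, so each such prefix contains at least two more fractional entries than the previous one, and the first contains at least two. Thus $r\le d+r/2$, that is, $r\le2d$. Dropping the fractional entries gives a solution $Y$ with
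$$f_Y(k)\ge f_y(k)-(2d+1)p_1\ge F_\lambda(k)-(2d+1)p_1.$$

We distinguish three ranges of $k$.

- If $F_\lambda(k)\ge(4d+2)p_1$, then $Y$ obtains at least $F_\lambda(k)/2$.

- If $F_\lambda(k)\le p_1$, then $\{1\}$ obtains at least $F_\lambda(k)$.

- The remaining values of $k$ form at most $\ell=\lceil\log_2(4d+2)\rceil$ intervals, on each of which $F_\lambda$ varies by a factor of at most $2$. By Carathéodory's theorem, some strategy $\lambda'$ on at most $\ell+1$ solutions agrees with $F_\lambda$ at the first point of every interval. By monotonicity, it obtains at least $F_\lambda(k)/2$ throughout these intervals.

Playing $Y$, $\{1\}$, and $\lambda'$ with probabilities $2/5$, $1/5$, and $2/5$ proves the first claim.

For the converse, we use the independence system of [10, Theorem 10]. Assume that $d\ge4$, and let $T+1=\lfloor\log_4d\rfloor$. For $i=0,\dots,T$, there are $4^i$ items of type $i$, each of profit $2^{-i}$. A set is feasible if all its items have the same type. This system is described by $n\le d$ knapsack constraints, one for each item $e$: the capacity is $n$, item $e$ has weight $n$, the other items of its type have weight $0$, and all remaining items have weight $1$.

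Choosing all items of a uniformly random type shows that $\alpha^*\ge1/(T+1)$. At $k=4^i$, a solution of type $j$ obtains at most $2^{-|i-j|}\mathrm{opt}(k)$.

Given a strategy on $s$ solutions, put $h=\lfloor(T+1)/(4s)\rfloor$. At least half of the types $i$ are at distance at least $h$ from every type used. The payoffs at the corresponding cardinalities $4^i$ sum to at most $4\cdot2^{-h}$. Hence $\alpha_s\le8\cdot2^{-h}\alpha^*$. So $\alpha_s\ge\gamma\alpha^*$ forces $h\le\log_2(8/\gamma)$, and therefore $s=\Omega(\log d)$. □

Letting $d$ grow with $s$ fixed shows that, for general independence systems, no fixed number of solutions guarantees a positive fraction of $\alpha^*$.

## 5. Concluding Remarks

For a single knapsack constraint, restricting Alice to $s$ solutions costs her a fraction $(1+\mathrm o(1))/(2s)$ of the optimal robustness in the worst case. With two constraints, the worst-case cost is at least $1/3$ for every $s$.

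Our bounds do not determine $\gamma_s$ for any fixed $s\ge2$; for example, they give only $1/2\le\gamma_2\le6/7$. For two constraints, the limit of the guaranteed fraction as $s\to\infty$ lies between $1/5$ and $2/3$, and its value is open. Finally, Strategy 2 may use unequal probabilities. It would be interesting to know whether a uniform choice from a list of $s$ solutions can achieve a loss of $\mathrm O(1/s)$.

## References

[1] I. Althöfer, *On sparse approximations to randomized strategies and convex combinations*, Linear Algebra and its Applications, 199 (1994), pp. 339–355.

[2] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom, *Designing random allocation mechanisms: Theory and applications*, American Economic Review, 103 (2013), pp. 585–623.

[3] W. Fernandez de la Vega and G.S. Lueker, *Bin packing can be solved within $1+\varepsilon$ in linear time*, Combinatorica, 1 (1981), pp. 349–355.

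[4] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[5] S. Gupta, J. Moondra, and M. Singh, *Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees*, arXiv:2311.03230.

[6] R. Hassin and S. Rubinstein, *Robust matchings*, SIAM Journal on Discrete Mathematics, 15 (2002), pp. 530–537.

[7] N. Kakimura and K. Makino, *Robust independence systems*, SIAM Journal on Discrete Mathematics, 27 (2013), pp. 1257–1273.

[8] N. Kakimura, K. Makino, and K. Seimi, *Computing knapsack solutions with cardinality robustness*, Japan Journal of Industrial and Applied Mathematics, 29 (2012), pp. 469–483.

[9] Y. Kawase and H. Sumita, *Randomized strategies for robust combinatorial optimization*, in Proceedings of the 33rd AAAI Conference on Artificial Intelligence, 2019; arXiv:1805.07809.

[10] Y. Kobayashi and K. Takazawa, *Randomized strategies for cardinality robustness in the knapsack problem*, Theoretical Computer Science, 699 (2017), pp. 53–62.

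[11] M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Computational Mathematics and Mathematical Physics, 20 (1980), pp. 223–228.

[12] H.G. Landau, *On dominance relations and the structure of animal societies: III. The condition for a score structure*, Bulletin of Mathematical Biophysics, 15 (1953), pp. 143–148.

[13] R.J. Lipton and N.E. Young, *Simple strategies for large zero-sum games with applications to complexity theory*, in Proceedings of the 26th Annual ACM Symposium on Theory of Computing, 1994, pp. 734–740.

[14] J. Matuschke, M. Skutella, and J.A. Soto, *Robust randomized matchings*, Mathematics of Operations Research, 43 (2018), pp. 675–692.

[15] G. Rote, *The convergence rate of the sandwich algorithm for approximating convex functions*, Computing, 48 (1992), pp. 337–361.

[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
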